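\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Effective dimension of Prony systems with real nodes]
{On the effective dimension and the minimax error of low rank approximations
of Prony systems with real nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the vectors formed by the first $N$ moments of spike trains
$$F(x)=\sum_{j=1}^l a_j\delta(x-x_j)$$
with real nodes and amplitudes, assuming no separation of the nodes and no bound on the
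amplitudes. We show that, to relative accuracy $\eta$, all these vectors are produced by a
fixed list of $\exp(O(\log N\log^2(2l/\eta)))$ node configurations.
We then find the minimax mean squared error of recovering the moment vector from white
Gaussian noise of unit variance. For $l\le N/2$ it has the order $l\log(2+l^{-1}\log N)$, and it
equals $(2+o(1))l$ if also $l/\log N\to\infty$. If the norm of the moment vector is at most $M$,
where $M^2/l\to\infty$, and if $\log^3N\ll l\ll N$, it equals
$$(1+o(1))\Big(l+\min\Big(l,\ \frac{8}{\pi^2}\log\frac Nl\,\log M\Big)\Big).$$
Thus, in this range and for $M$ polynomial in $N$, the error is asymptotically the same as
if the nodes were known.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

The object of this paper is the \emph{Prony system}
\begin{align}\label{eq.prony}
\sum_{j=1}^l a_jx_j^k=m_k, && k=0,1,\ldots,N-1,
\end{align}
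in which the amplitudes $a_j$ and the nodes $x_j$ are \emph{real} unknowns. Its left hand side
lists the first $N$ moments of the spike train $F(x)=\sum_j a_j\delta(x-x_j)$. We write
$m(F)\in\R^N$ for this vector, and $\|\cdot\|$ for the Euclidean norm.

\smallskip

The system goes back to \cite{Prony}. With real nodes it is the problem of separating a
sampled curve into real exponentials, which arises throughout experimental physics \cite{IV}. It is
also the real Waring problem for binary forms \cite{Bl,CO}. When nodes come close to each other
the solution is very sensitive to noise \cite{AGY,BGY}, and the data can be explained almost equally well
by fewer nodes.

\smallskip

Goldman and Yomdin \cite{GY} raised two questions on such low rank approximations: when can
the moments of a signal be fitted exactly with at most $l$ nodes, and how large must the error be
otherwise? Both questions concern the cone
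$$
\cS_l=\{m(\tilde F):\ \tilde F \text{ has at most } l \text{ real nodes}\}\subset\R^N .
$$
The first asks whether $m(F)\in\cS_l$, and the second asks for $\dist(m(F),\cS_l)$. In \cite{GY}
the first is treated for $l=1$, $N=3$, and the distance is bounded from below by Hankel minors of
order $l+1$, which exist when $N>2l$. As there, nothing is assumed about the nodes and the
amplitudes of $\tilde F$. So the closure of $\cS_l$ contains, for instance, all polynomial sequences
of degree less than $l$.

\smallskip

For $2l\le N$ the cone $\cS_l$ has dimension $2l$. It is a union of linear spaces of dimension $l$,
one for each choice of the nodes. Our first question is how much of this freedom can be seen at a finite
accuracy.

\begin{problem}\label{prob.geometry}
How many linear spaces, and of what dimension, are needed to approximate $\cS_l$ to a given accuracy?
\end{problem}

\noindent In section \ref{sec.fitting} we show that $\exp(O(\log N\log^2(2l/\eta)))$ fixed choices of the nodes
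reproduce all of $\cS_l$ with relative error $\eta$ (Theorem \ref{thm.list}). For polynomially small $\eta$
this number is $\exp(O(\log^3N))$, whatever $l$ is, and the exponent $3$ is sharp
(Corollary \ref{cor.sharp}). This gives two-sided bounds on $\dist(\nu,\cS_l)$ for all $l$, including
$l\ge N/2$ (Corollary \ref{cor.distance}). For higher accuracies put
\begin{equation}\label{eq.D}
D=D(N,l,M)=\min\Big(l,\ \frac{8}{\pi^2}\log\frac Nl\,\log M\Big).
\end{equation}
When $\log^3N\ll l\ll N$, the part of $\cS_l$ in the ball of radius $M$, seen at resolution $1$, has the effective
dimension $l+D+o(l)$. Theorems \ref{thm.dimension} and \ref{thm.ball} are the two halves of this statement.

\smallskip

Our second question, considered in section \ref{sec.error}, is how well the noise can be removed from the
right hand side of \eqref{eq.prony}. Without separation the nodes cannot be recovered, so the error is measured on the moments.
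Let $\xi$ be a standard Gaussian vector in $\R^N$. Since $\cS_l$ is a cone, we may take the noise level to be $1$.

\begin{problem}\label{prob.error}
For $0<M\le\infty$, find
$$
R(N,l,M)=\inf_{\hat m}\ \sup_{m\in\cS_l,\ \|m\|\le M}\ \E\,\|\hat m(m+\xi)-m\|^2 ,
$$
the infimum being taken over all measurable maps $\hat m:\R^N\to\R^N$.
\end{problem}

\noindent Our main results are Theorems \ref{thm.uniform} and \ref{thm.main}. The first states that for $l\le N/2$
$$
R(N,l,\infty)\asymp l\log\Big(2+\frac{\log N}{l}\Big),\qquad\text{and}\qquad
R(N,l,\infty)=(2+o(1))\,l\quad\text{if }\ \frac{l}{\log N}\to\infty .
$$
In the latter case the Cram\'er--Rao value $2l$, which is a local statement about a fixed signal and
vanishing noise, is attained to first order uniformly over all signals. The second states that
$$
R(N,l,M)=(1+o(1))\,(l+D)\qquad\text{if }\ \log^3N\ll l\ll N\ \text{ and }\ M^2\gg l .
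$$
In this range counting parameters overestimates the error by a factor of two when $M$ is polynomial in $N$.
It becomes correct only when $\log M$ reaches about $\pi^2l/(8\log(N/l))$.

\smallskip

The closest results known to us concern complex nodes. There the roots of unity alone give all
$l$-sparse vectors in an orthogonal basis, so the error is at least of the order $l\log(N/l)$. Upper bounds
which match this up to logarithmic factors were proved in \cite{TBR} for separated nodes on the unit circle, and by
Ostrovskii \cite{Os} for arbitrary nodes. All of them contain the factor $\log N$. General covering theorems for semi-algebraic sets
\cite{YC,ZK} use only the dimension and the degree, and lead to counts exponential in $l$. For real nodes and
\emph{bounded amplitudes} it is known that a single space of small dimension suffices, since real
Vandermonde matrices have rapidly decaying singular values \cite{BT}. A product of two logarithms as in \eqref{eq.D} is
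familiar from this linear theory of the Laplace transform \cite{BBP,IV}. It does not apply to $\cS_l$, where the
amplitudes may exceed $\|m\|$ by an arbitrary factor.

\smallskip

Several of our tools are borrowed. Describing a polynomial by rounded power sums of groups of its roots is the
idea behind the covers of Poisson binomial distributions in \cite{DP,DKS}. Freezing a weight, so that the problem
becomes linear in the Prony polynomial, goes back to \cite{SM}. Counting analytic functions in a strip by sampling
is classical \cite{KT}. Section \ref{sec.error} uses model selection as in \cite{BM}, and the splitting of a Gaussian observation as in \cite{Ne}.

\smallskip

Throughout, $N\ge2$. The letters $C,c$ denote positive absolute constants, unless a subscript shows a dependence, and $A\ll B$ means $A/B\to0$.

\section{Approximate moment fitting}\label{sec.fitting}

In this section we prove the upper bounds for Problem \ref{prob.geometry}.

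\smallskip

A \emph{nodes vector} is a tuple $x=(x_1<\dots<x_l)$ of real numbers, $1\le l\le N$. Let $V(x)\subset\R^N$ be the span of the
vectors $(1,x_j,\ldots,x_j^{N-1})$. Then $\dim V(x)=l$ and $\cS_l=\bigcup_xV(x)$. We identify $f\in\R^N$ with the polynomial
$\sum_kf_kz^k$, so that $\langle m(F),f\rangle=\sum_ja_jf(x_j)$ and $\|f\|^2$ is the mean of $|f|^2$ on the unit circle.
If $q$ is a nonzero real multiple of $\prod_j(z-x_j)$, which we call a \emph{Prony polynomial} of $x$, then
\begin{equation}\label{eq.perp}
V(x)^\perp=\{qp:\ \deg p<N-l\}.
\end{equation}

For $0<\eta\le1$ put
$$
\kappa=\min(l,\log N),\qquad E(\eta)=\kappa\Big(\log\frac{2\log N}{\kappa}+\log^2\frac{2l}{\kappa\eta}\Big).
$$
Directly from the definition,
\begin{equation}\label{eq.E}
E(\eta)\le C\log N\log^2\frac{2l}{\eta},\qquad
E(\eta)\le Cl\log\Big(2+\frac{\log N}{l}\Big)+Cl\log^2\frac2\eta ,
\end{equation}
and $E(\eta)=o(l)$ if $\eta$ is fixed and $l/\log N\to\infty$.

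\begin{theorem}\label{thm.list}
Let $1\le l\le N$ and $0<\eta\le1$. There are nodes vectors $x^1,\ldots,x^J$ with $\log J\le CE(\eta)$
such that the following hold.
\begin{enumerate}[label=(\Roman*)]
\item For every $m\in\cS_l$ we have $\min_r\dist(m,V(x^r))\le\eta\|m\|$.
\item For every $w\in\R^N$ there are linear spaces $Y_r(w)\supset V(x^r)$ of dimension at most $2l$ such that
$\min_r\dist(m,Y_r(w))\le\eta\|m-w\|$ for every $m\in\cS_l$.
\end{enumerate}
\end{theorem}

The reason is that the norm is computed on the unit circle, which meets the real axis at two points only. Away from
these points the logarithm of a Prony polynomial is analytic, and few numbers describe it.

\begin{proof}
The function
$$
z(\zeta)=\frac{1+ie^\zeta}{1-ie^\zeta}
$$
maps the strip $|\im\zeta|<\pi/2$ onto the upper half plane. For real $\zeta$ we have $z(\zeta)=e^{i\varphi}$ with
$\tan(\varphi/2)=e^\zeta$. Hence the points $z(\zeta)$, $-L\le\zeta\le L$, and their conjugates cover the unit circle except for two arcs of
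total length at most $8e^{-L}$. For $0<\alpha<\pi/2$ let
$$
G_\alpha=\{z(\zeta):\ |\re\zeta|\le3\log N,\ |\im\zeta|\le\alpha\}.
$$

\begin{lemma}\label{lem.cells}
There are nodes vectors $x^1,\ldots,x^J$, with Prony polynomials $q_1,\ldots,q_J$ and with $\log J\le C_\alpha E(\eta)$, such that every
nodes vector has a Prony polynomial $q$ which satisfies, for some $r$,
$$
|q/q_r-1|\le\eta\ \text{ on } G_\alpha,\qquad \re\,(q/q_r)(i)=1 .
$$
\end{lemma}

\begin{proof}
For a node $x$ put $\lambda=(1-x)/(1+x)\in\R\cup\{\infty\}$, and note that
$$
(1-ie^\zeta)(z(\zeta)-x)=(1-x)+(1+x)ie^\zeta .
$$
Let $T_0=3\log N+1$ and $h=(\pi/2-\alpha)/3$. We assign to $x$ a group $g$ and a coordinate $y\in(-1,1)$.
There are two outer groups: $|\lambda|<e^{-T_0}$ with $y=\lambda e^{T_0}$, and $|\lambda|>e^{T_0}$ with
$y=e^{T_0}/\lambda$. Otherwise we write $\lambda=\pm e^{(k+y)h}$ with $k\in\mathbb Z$ and $0\le y<1$, and $x$ belongs to the inner
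group $(\pm,k)$. The number of groups is $Q\le C_\alpha\log N$. For $z(\zeta)\in G_\alpha$ we have
\begin{equation}\label{eq.expansion}
z(\zeta)-x=c(x)\,\Phi_g(\zeta)\exp\Big(\sum_{n\ge1}c_{g,n}(\zeta)\,y^n\Big),
\end{equation}
where $c(x)\ne0$ is real, and $\Phi_g\ne0$ and $c_{g,n}$ depend only on the group.

Indeed, for the outer groups the series are those of $\log(1-iye^{-\zeta-T_0})$ and $\log(1+iye^{\zeta-T_0})$, so $|c_{g,n}|\le2^{-n}$.
For the group $(\pm,k)$ we expand $\log(\pm e^t+ie^\zeta)$ at $t=kh$. Its derivative in $t$ is
$\psi(t)=(1\pm ie^{\zeta-t})^{-1}$. For $|\im t|\le2h$ we have $|\im(\zeta-t)|\le\pi/2-h$, so that
$|\psi(t)|\le C_\alpha$ and $|\psi'(t)|\le C_\alpha e^{-|\re(\zeta-t)|}$. By Cauchy's estimates,
\begin{equation}\label{eq.coefficients}
|c_{g,n}(\zeta)|\le C_\alpha2^{-n}e^{-|kh-\re\zeta|}\qquad(n\ge2).
\end{equation}
The first coefficients $c_{g,1}=h\psi(kh)$ need not decay with $k$. However, for each sign they are bounded by $C_\alpha$, and so is their
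total variation in $k$.

Fix a small $\theta=c_\alpha\eta$. Given a nodes vector, let $n_g$ be the number of its nodes in the group $g$, and let $S_{g,n}$ be the sum of
$y^n$ over these nodes. Its \emph{code} consists of all the $n_g$ and, for each nonempty group, of the integers
$$
\lfloor S_{g,n}/\theta\rfloor,\qquad 1\le n\le\log_2(2n_g/\theta),
$$
with one exception: for $g=(\pm,k)$ we use the cumulative sum $\sum_{k'\le k}S_{(\pm,k'),1}$ in place of $S_{g,1}$.

Suppose that two nodes vectors have the same code, and let $\Delta_{g,n}$ be the differences of their sums $S_{g,n}$. By
\eqref{eq.expansion}, the ratio of their Prony polynomials is a real constant times $\exp(\sum_{g,n}c_{g,n}\Delta_{g,n})$. Since
$|\Delta_{g,n}|\le2n_g$ for all $n$, we have $\sum_{n\ge2}2^{-n}|\Delta_{g,n}|\le3\theta$ for each $g$. So by \eqref{eq.coefficients}
the terms with $n\ge2$ contribute at most $C_\alpha\theta$, and so do the outer groups. For each sign, the partial sums of
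$\Delta_{(\pm,k),1}$ over $k$ are at most $\theta$ in absolute value. Summation by parts therefore bounds the remaining terms by $C_\alpha\theta$.
Thus, after a real scaling, the ratio is within $\eta/3$ of $1$ on $G_\alpha$. Dividing it by its real part at $i=z(0)$ keeps it
within $\eta$ of $1$. So we may take one nodes vector $x^r$ for each code that occurs.

It remains to count the codes. The numbers $n_g$ can be chosen in at most $\binom{l+Q}{l}$ ways, and
$$
\log\binom{l+Q}{l}\le\min\Big(l\log\frac{e(l+Q)}{l},\ Q\log\frac{e(l+Q)}{Q}\Big)\le C_\alpha E(\eta).
$$
Each integer recorded for the group $g$ has at most $Cn_g/\theta$ possible values. For a cumulative sum this holds once the
preceding one is known. If $\kappa'$ groups are nonempty, then by concavity the logarithm of the number of these choices is at most
$$
C\sum_{n_g>0}\log^2\frac{e^2n_g}{\theta}\le C\kappa'\log^2\frac{e^2l}{\kappa'\theta}.
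$$
The right hand side increases with $\kappa'\le\min(l,Q)$, so it is at most $C_\alpha E(\eta)$. This proves Lemma \ref{lem.cells}.
\end{proof}

Fix $r$. For a real polynomial $u$ of degree at most $l$ put $\|u\|_G=\max_{G_\alpha}|u/q_r|$ and, using \eqref{eq.perp}, define
$$
A_u:V(x^r)^\perp\to\R^N,\qquad A_u(q_rp)=up .
$$
Every $f\in\R^N$ satisfies $|f|^2\le N\|f\|^2$ on the unit circle. So arcs of total length $8N^{-3}$ carry at most half of
$\|f\|^2$. Applied to $f=up$, this gives
\begin{equation}\label{eq.multiplier}
\|A_u\|\le\sqrt2\,\|u\|_G .
\end{equation}
If $m\in V(x)$ and $q=q_r+u$ is a Prony polynomial of $x$, then $\langle m,q_rp\rangle=-\langle m,up\rangle$ whenever $\deg p<N-l$. Hence
\begin{equation}\label{eq.key}
m+A_u^Tm\in V(x^r).
\end{equation}

Now apply Lemma \ref{lem.cells} with $\alpha=1$ and with $\eta/2$ in place of $\eta$. For each $m\in\cS_l$ we get $r$ and $u$ which satisfy
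\eqref{eq.key} and $\|A_u\|\le\eta$. This gives (I). Moreover, $u$ lies in the $l$-dimensional space
$U_r=\{u:\re\,(u/q_r)(i)=0\}$. Put
\begin{equation}\label{eq.Y}
Y_r(w)=V(x^r)+\{A_u^Tw:\ u\in U_r\}.
\end{equation}
By \eqref{eq.key}, $\dist(m,Y_r(w))\le\|A_u^T(m-w)\|\le\eta\|m-w\|$. This gives (II) and finishes the proof of Theorem \ref{thm.list}.
\end{proof}

If an additional error $\|m\|/M$ is allowed, then the space $U_r$ can be replaced by one of dimension about $D$.

\begin{theorem}\label{thm.dimension}
For each $0<\delta<1$ there is $C_\delta$ with the following property. Let $C_\delta\log^3N\le l\le N/C_\delta$, let $M\ge1$, and let $D$ be given
by \eqref{eq.D}. Then for every $w\in\R^N$ there are linear spaces $Y_1(w),\ldots,Y_J(w)$ of dimension at most $l+D+\delta l$, with
$\log J\le\delta l$, such that
$$
\min_r\dist(m,Y_r(w))\le\frac{\|m-w\|}{N}+\frac{\|m\|}{M}\qquad\text{for all } m\in\cS_l .
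$$
\end{theorem}

\begin{proof}
If $D=l$ this follows from Theorem \ref{thm.list} with $\eta=1/N$. So let $D<l$, and put $\Lambda=\log(N/l)$. Choose $\alpha<\pi/2$ and $b>\alpha$,
depending only on $\delta$, so that
$$
\alpha':=\alpha(1-\alpha^2/b^2)\ge\frac{\pi}{2+\delta}.
$$
Apply Lemma \ref{lem.cells} with this $\alpha$ and $\eta=1/(4N)$. By \eqref{eq.E}, $\log J\le\delta l$ if $C_\delta$ is large.
With an absolute constant $C_1$ to be chosen, put
$$
L=\Lambda+2\log\Lambda,\qquad s=\log M+C_1\Big(\log N+\frac{l}{\Lambda^2}\Big),\qquad h=\frac{\pi\alpha'}{s},
$$
and let $T$ be the least number in $h(\mathbb Z+\frac12)$ with $T\ge L+b$. For large $C_\delta$ we have $h\le1$ and $T\le3\log N$.

Fix $r$. Let $Z$ be the space of real polynomials of degree at most $l$ which vanish at the $2T/h$ points $z(kh)$ with $k\in\mathbb Z$, $|kh|<T$.
Its codimension is at most
\begin{equation}\label{eq.codim}
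\frac{4T}{h}\le\Big(1+\frac\delta2\Big)\frac{8}{\pi^2}\,Ts
\le\Big(1+\frac\delta2\Big)\frac T\Lambda\Big(D+C_1\log^2N+\frac{C_1l}{\Lambda}\Big)\le D+\delta l .
\end{equation}
The last inequality holds for large $C_\delta$, because $T/\Lambda\to1$ as $\Lambda\to\infty$.

We claim that $A_u$ is very small for $u\in Z$ with $\|u\|_G\le1$. Put $\phi(\zeta)=(u/q_r)(z(\zeta))$ and $\beta=\pi\alpha/(hb^2)$, and let
$t\in[-L,L]$. The function
$$
\frac{\phi(\zeta)\,e^{-\beta(\zeta-t)^2}}{\sin(\pi\zeta/h)}
$$
is holomorphic in the rectangle $|\re\zeta|\le T$, $|\im\zeta|\le\alpha$. On the horizontal sides its modulus is at most
$e^{\beta\alpha^2}/\sinh(\pi\alpha/h)\le4e^{-s}$. On the vertical sides the sine has modulus at least $1$, and we get the bound
$e^{\beta(\alpha^2-b^2)}=e^{-s}$. By the maximum principle, $|\phi(t)|\le4e^{-s}$. Therefore
$|up|\le4e^{-s}\sqrt N\,\|q_rp\|$ on the unit circle, outside a set of length $8e^{-L}=8l/(N\Lambda^2)$.

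The trigonometric Remez inequality \cite[Section 5.1]{BE}, applied to $|f|^2$, says the following. If $\deg f<N$ and $|f|\le1$ on the unit circle outside a set of
length $\sigma\le\pi/2$, then $|f|\le e^{CN\sigma}$ on the whole circle. So for a suitable $C_1$
\begin{equation}\label{eq.small}
\|A_u\|\le4\sqrt N\exp\Big(\frac{Cl}{\Lambda^2}-s\Big)\le\frac1{2NM}\qquad(u\in Z,\ \|u\|_G\le1).
\end{equation}

Take an Auerbach basis of the quotient by $Z$, for the quotient norm of $\|\cdot\|_G$, and lift it to vectors of norm one. They span a complement $U_r$ of
$Z$, and the projection onto $U_r$ along $Z$ has norm at most $\dim U_r\le l+1$. Define $Y_r(w)$ by \eqref{eq.Y} with this $U_r$.
By \eqref{eq.codim} it has the required dimension.

Given $m\in\cS_l$, take $r$ and $u$ as in \eqref{eq.key} with $\|u\|_G\le1/(4N)$. Write $u=u_1+u_2$ with $u_1\in U_r$ and $u_2\in Z$. Then
$\|u_2\|_G\le(l+2)/(4N)\le1$. By \eqref{eq.small} and \eqref{eq.multiplier}, $\|A_{u_2}\|\le1/(2NM)$ and $\|A_{u_1}\|\le1/N$. Finally,
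$$
\dist(m,Y_r(w))\le\|A_u^Tm-A_{u_1}^Tw\|\le\|A_{u_1}\|\,\|m-w\|+\|A_{u_2}\|\,\|m\| .
$$
This finishes the proof of Theorem \ref{thm.dimension}.
\end{proof}

\noindent{\bf Remark 1.} A description by finitely many linear spaces can in general be only approximate. Theorem 2.2 of \cite{GY} describes, for $l=1$, $N=3$ and $d$ fixed nodes, the
amplitudes which admit an exact fit by means of two hyperplanes. This is correct for $d=2$. For $d\ge3$ the condition $m_0m_2=m_1^2$ is an indefinite quadric of rank three in the
amplitudes, and it is not a union of hyperplanes. We do not use that theorem.

\section{Lower bounds}\label{sec.lower}

We begin with the moments difference between given data and the signals with at most $l$ nodes.

\begin{corollary}\label{cor.distance}
With $x^1,\ldots,x^J$ as in Theorem \ref{thm.list}, every $\nu\in\R^N$ satisfies
$$
\min_r\dist(\nu,V(x^r))-\eta\|\nu\|\ \le\ \dist(\nu,\cS_l)\ \le\ \min_r\dist(\nu,V(x^r)).
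$$
For a standard Gaussian vector $\xi$, with probability at least $1-1/N$,
$$
\big|\dist(\xi,\cS_l)-\sqrt{N-l}\,\big|\le C\log^{3/2}N\qquad\text{for all } 1\le l\le N .
$$
\end{corollary}

\begin{proof}
For the first claim apply (I) to the projection of $\nu$ onto any $V(x)$; its norm is at most $\|\nu\|$. For an orthogonal projection $\Pi$ of rank $k$,
Gaussian concentration gives
\begin{equation}\label{eq.concentration}
\mathbb P\big(\,\big|\|\Pi\xi\|-\sqrt k\,\big|>1+t\big)\le2e^{-t^2/2}.
\end{equation}
Take $\eta=1/N$. Apply \eqref{eq.concentration} with $t=C\log^{3/2}N$ to the identity and to the projections onto all the spaces $V(x^r)^\perp$, for all $l$. By \eqref{eq.E}
there are $\exp(O(\log^3N))$ of them.
\end{proof}

So optimizing the nodes hardly improves the fit to white noise. With complex nodes the distance is zero as soon as $l\ge N/2$.

\smallskip

Next we show that the dimension in Theorem \ref{thm.dimension} cannot be reduced to first order: the cone $\cS_l$ almost contains a large flat ball of about that dimension.

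\begin{theorem}\label{thm.ball}
Let $k\ge1$ be an integer with $2k+2\le l$, and suppose that
$$
L:=\log\frac{N}{100\,l}>0,\qquad M\ge N^5\exp\Big(\frac{\pi^2k}{4L}\Big).
$$
Then there are $m^0\in\R^N$ and a linear space $Y$ of dimension $l+2k$ such that every point $m^0+y$ with $y\in Y$, $\|y\|\le N$, is within distance $1/N$
of some $m\in\cS_l$ with $\|m\|\le M$.
\end{theorem}

\begin{proof}
For a power series $f$ let $[f]\in\R^N$ be the vector of its first $N$ coefficients, and let $[f]^{\rm rev}$ be this vector in the reverse order. Suppose that
\begin{equation}\label{eq.rational}
f(z)=\frac{P(z)}{\prod_{j=1}^n(1-x_jz)},\qquad\deg P<n,
\end{equation}
with $P$ and the $x_j$ real. If the $x_j$ are distinct and nonzero, partial fractions show that $[f]$ and $[f]^{\rm rev}$ lie in $\cS_n$, with the nodes $x_j$ and $1/x_j$
respectively. By continuity, they lie in the closure of $\cS_n$ for arbitrary real $x_j$.

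Put $h=2L/k$ and
$$
x_j=\tanh\frac{-L+(j-\frac12)h}{2}\quad(1\le j\le k),\qquad y_j=\tanh\frac{-L+jh}{2}\quad(0\le j\le k).
$$
Let $q=\prod(z-x_j)$, $q_*=\prod(1-x_jz)$, and $B=q/q_*$. For $x=\tanh(t/2)$ and $y=\tanh(t'/2)$ we have $(y-x)/(1-xy)=\tanh((t'-t)/2)$. The function $\log\coth(t/2)$ is convex on
$(0,\infty)$ and has the integral $\pi^2/4$. Hence
\begin{equation}\label{eq.blaschke}
\log\frac1{|B(y_j)|}\le2\sum_{n\ge0}\log\coth\frac{(n+\frac12)h}{2}\le\frac{\pi^2}{2h}=\frac{\pi^2k}{4L}.
\end{equation}

We use some standard facts on the spaces $K_\Theta=H^2\ominus\Theta H^2$, see \cite{GMR}. Let $\Theta$ be a finite Blaschke product with real zeros $z_1,\ldots,z_d$; all our
functions have real coefficients. Then $K_\Theta$ consists of the functions $P/\prod(1-z_jz)$ with $\deg P<d$, and $K_{\Theta_1\Theta_2}=K_{\Theta_1}\oplus\Theta_1K_{\Theta_2}$.
On the unit circle $|\Theta'|\le\sum_j(1+|z_j|)/(1-|z_j|)$. If $v=\sum_j\hat v(j)z^j\in K_\Theta$, then
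\begin{equation}\label{eq.model}
\|v\|_\infty^2\le\|\Theta'\|_\infty\|v\|^2,\qquad\sum_jj\,|\hat v(j)|^2\le\|\Theta'\|_\infty\|v\|^2 .
\end{equation}
The first inequality holds since $|\Theta'|$ is the diagonal of the reproducing kernel on the circle. For the second, write $v=\Theta g$ on the circle, where $g$ has only negative frequencies.
With $\partial=-i\,d/d\varphi$ we get $\langle\partial v,v\rangle=\langle|\Theta'|g,g\rangle+\langle\partial g,g\rangle$, and the last term is not positive.

\smallskip

Let $n$ be one of the numbers $n_1=\lfloor l/2\rfloor$, $n_2=\lceil l/2\rceil$. Put $B_n=z^{n-k-1}B$ and $\Theta_n=zBB_n$. Then $\dim K_{\Theta_n}=n+k$ and
$\|\Theta_n'\|_\infty\le2le^L=N/50$. Let $A=M/4$, and take $v\in K_{\Theta_n}$ with $\|v\|\le2N$. Decompose it orthogonally:
$$
v=v_1+B_nv_2,\qquad v_1=P_1/q_*,\quad\deg P_1<n-1,\qquad v_2=P_2/q_*,\quad\deg P_2\le k .
$$
By \eqref{eq.model}, applied to $B_nv_2$, we have $\|v_2\|_\infty\le N^{3/2}$. Consider
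\begin{equation}\label{eq.f}
f=AB_n+\frac{v}{1-v_2/A}=\frac{AB_n+v_1}{1-v_2/A}=\frac{Az^{n-k-1}q+P_1}{q_*-P_2/A}.
\end{equation}

We check that $f$ has the form \eqref{eq.rational}. Let $\tilde P_2(z)=z^kP_2(1/z)$. By the maximum principle $|\tilde P_2/q_*|\le N^{3/2}$ in the unit disk. So \eqref{eq.blaschke}
and the assumption on $M$ give $|\tilde P_2(y_j)|<A|q(y_j)|$. Hence $q-\tilde P_2/A$ alternates in sign at $y_0,\ldots,y_k$, and has $k$ real zeros $\tilde x_j$. Reversing the coefficients, we see that the last
denominator in \eqref{eq.f} is a nonzero multiple of $\prod_j(1-\tilde x_jz)$. This is \eqref{eq.rational}, with the other $n-k$ nodes equal to zero. Also,
\begin{equation}\label{eq.flat}
\|f-AB_n-v\|\le\frac{2\|v_2\|_\infty}{A}\,\|v\|\le\frac{16N^{5/2}}{M}<\frac1{2N}.
\end{equation}

Now put
$$
m^0=[AB_{n_1}]+[AB_{n_2}]^{\rm rev},\qquad Y=\{[v]+[v']^{\rm rev}:\ v\in K_{\Theta_{n_1}},\ v'\in K_{\Theta_{n_2}}\}.
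$$
By the second inequality in \eqref{eq.model}, the coefficients of $v$ with indices $j\ge(N-1)/2$ have norm at most $\|v\|/4$, and likewise for $v'$. The other coefficients of $v$ and
of $v'$ occupy disjoint positions in $[v]+[v']^{\rm rev}$. Comparing the two contributions on these positions, we get
$$
\|[v]+[v']^{\rm rev}\|\ge\big(\tfrac34-\tfrac14\big)\big(\|v\|^2+\|v'\|^2\big)^{1/2}.
$$
Thus $\dim Y=l+2k$, and each $y\in Y$ with $\|y\|\le N$ comes from $v,v'$ of norm at most $2N$. Let $f,f'$ be the corresponding functions \eqref{eq.f}. The vector
$[f]+[f']^{\rm rev}$ lies in the closure of $\cS_l$, and by \eqref{eq.flat} its distance from $m^0+y$ is less than $1/N$. So some $m\in\cS_l$ is also within $1/N$ of $m^0+y$, and
$\|m\|\le2A+N+1\le M$. This finishes the proof of Theorem \ref{thm.ball}.
\end{proof}

\begin{corollary}\label{cor.sharp}
Let $N$ be large, $\log^2N\le l\le\sqrt N$ and $\eta=N^{-6}$. If linear spaces $V_1,\ldots,V_J$ of dimension $l$ satisfy $\min_r\dist(m,V_r)\le\eta\|m\|$ for all $m\in\cS_l$, then
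$\log J\ge c\log^3N$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm.ball} with $M=N^6$ and $k=\lfloor4\pi^{-2}L\log N\rfloor\ge c\log^2N$. Every point of the resulting ball is within distance $2$ of some $V_r$. Let $y$ be a centered Gaussian
vector in $Y$ with variance $N/2$ in each direction. Then $\|y\|\le N$ with probability at least $1/2$. Since $\dim(Y\cap V_r^\perp)\ge2k$, the probability that $\dist(m^0+y,V_r)\le2$ is at most
$(4/\sqrt{\pi N})^{2k}$. Hence $J\ge\frac12(\sqrt{\pi N}/4)^{2k}$.
\end{proof}

\section{Reconstruction error}\label{sec.error}

In this section we turn to Problem \ref{prob.error}. We need two statistical lemmas of a standard kind. The first turns a short list of linear spaces into an upper bound, and the
second turns a flat ball into a lower bound.

\begin{lemma}\label{lem.select}
Let $Y_1,\ldots,Y_J\subset\R^N$ be linear spaces of dimension $k$, let $m\in\R^N$, and let $b=\min_r\dist(m,Y_r)$. If $\hat m$ is a point of $\bigcup_rY_r$ nearest to $\nu=m+\sigma\xi$, then
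$$
\E\|\hat m-m\|^2\le\sigma^2\big(k+C\sqrt{k\log2J}+C\log2J\big)+4b^2 .
$$
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Let $\Pi_r$ be the projection onto $Y_r$, and $b_r=m-\Pi_rm$. Let $X$ be the least number such that $|\|\Pi_r\xi\|-\sqrt k|\le X$ and
$|\langle b_r,\xi\rangle|\le X\|b_r\|$ for all $r$. By \eqref{eq.concentration}, $\E X^2\le C\log2J$. We have
$$
\dist(\nu,Y_r)^2=\|b_r\|^2+2\langle b_r,\xi\rangle+\|\xi\|^2-\|\Pi_r\xi\|^2 .
$$
Let $\hat m=\Pi_r\nu$, and compare this index with one at which $b$ is attained. This gives $\|b_r\|^2-2X\|b_r\|\le(b+X)^2+4\sqrt kX$, and hence
$\|b_r\|^2\le4b^2+8\sqrt kX+8X^2$. It remains to note that $\|\hat m-m\|^2=\|b_r\|^2+\|\Pi_r\xi\|^2\le\|b_r\|^2+(\sqrt k+X)^2$.
\end{proof}

\begin{lemma}\label{lem.bayes}
Suppose that each point of a $k$-dimensional Euclidean ball of radius $\rho$ is within distance $\gamma$ of some $m\in\cS_l$ with $\|m\|\le M$. Then for all $t,\tau>0$
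\begin{equation}\label{eq.bayes}
R(N,l,M)\ge\E\min\Big(\frac{\tau^2\chi_k^2}{1+\tau^2},\,t\Big)-t\,\mathbb P(\tau^2\chi_k^2>\rho^2)-(t+2\sqrt t)\gamma .
\end{equation}
In particular, $R(N,l,M)\ge(1-o(1))k$ if $k\to\infty$, $\rho^2/k\to\infty$ and $\gamma\to0$.
\end{lemma}

\begin{proof}
Let $\theta$ be a Gaussian vector in the affine hull of the ball, with the same center and with variance $\tau^2$ in each direction. Given $\theta+\xi$, it is Gaussian with variance
$\tau^2/(1+\tau^2)$. Among balls of a given radius the centered one has the largest Gaussian measure \cite{An}. So for any $\hat m$ the mean of the loss $\min(\|\hat m(\theta+\xi)-\theta\|^2,t)$ is at least the
first term in \eqref{eq.bayes}. The values of $\theta$ outside the ball account for at most the second term. For the other values, replace $\theta$ by a nearby $m$. This changes the law of the data by at most $\gamma$
in total variation, and the loss by at most $2\sqrt t\,\gamma$. For the last claim take $t=2k$ and $\tau^2=\rho^2/(2k)$.
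\end{proof}

The spaces $Y_r(w)$ of section \ref{sec.fitting} depend on a point $w$, which should be a rough estimate of $m$. To make it independent of the data used in Lemma \ref{lem.select}, we split the observation
$\nu=m+\xi$. Take $K\ge1$ and an independent copy $\xi'$ of $\xi$, and put
\begin{equation}\label{eq.split}
\nu'=\nu+K\xi',\qquad\nu''=\nu-K^{-1}\xi' .
\end{equation}
These are independent observations of $m$, with noise variances $1+K^2$ and $1+K^{-2}$. We compute $w$ from $\nu'$, enlarge the spaces $Y_r(w)$ to a common dimension by adding coordinate vectors, and apply
Lemma \ref{lem.select} to $\nu''$, conditionally on $\nu'$. By \eqref{eq.Y} all this is measurable in $w$. Averaging the resulting estimate over $\xi'$ gives a function of $\nu$ alone, and does not increase the mean squared error.

\begin{theorem}\label{thm.uniform}
For all $1\le l\le N/2$ we have $R(N,l,\infty)\ge2l$ and
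$$
c\,l\log\Big(2+\frac{\log N}{l}\Big)\le R(N,l,\infty)\le C\,l\log\Big(2+\frac{\log N}{l}\Big).
$$
If in addition $l/\log N\to\infty$, then $R(N,l,\infty)=(2+o(1))\,l$.
\end{theorem}

\begin{proof}
At distinct nodes and nonzero amplitudes the map $(a,x)\mapsto m$ has rank $2l$. So $\cS_l$ contains a smooth manifold of dimension $2l$, together with all its dilations. Hence Lemma \ref{lem.bayes} applies with $k=2l$ and any
$\rho,\gamma>0$. Letting $\rho\to\infty$, $\gamma\to0$, and then $t,\tau\to\infty$, we get $R\ge2l$.

This proves the lower bound unless $\log N/l$ exceeds a large constant. In that case let $n=\lfloor\frac1{20}\log N\rfloor$, and for $1\le j\le n$ put $x_j=\tanh5j$ and
$e_j=(1-x_j^2)^{1/2}(1,x_j,\ldots,x_j^{N-1})$. Then $x_j\le1-N^{-1/2}$ and
$$
\langle e_j,e_{j'}\rangle=\frac{1-(x_jx_{j'})^N}{\cosh5(j-j')},
$$
so the eigenvalues of the Gram matrix lie in $[\frac12,2]$. There are at least $\exp(cl\log(n/l))$ subsets $I\subset\{1,\ldots,n\}$ of size $l$ whose symmetric differences have size at least $l/2$
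\cite[Lemma 4.10]{Ma}. The vectors $\mu\sum_{j\in I}e_j$ lie in $\cS_l$, and their squared distances are between $\mu^2l/4$ and $4\mu^2l$. If $\mu^2$ is a small multiple of $\log(n/l)$, Fano's inequality gives
$R\ge cl\log(n/l)$.

For the upper bound choose, measurably, $w\in\cS_l$ with $\|\nu-w\|^2\le\dist(\nu,\cS_l)^2+1$. Then $\|w-m\|^2\le2\langle\xi,w-m\rangle+1$, so that
$$
\|w-m\|\le2W+1,\qquad W=\sup\{\langle\xi,v\rangle:\ v\in\cS_{2l},\ \|v\|\le1\}.
$$
By Theorem \ref{thm.list}(I) for $2l$ nodes and by \eqref{eq.E}, the logarithm of the $\eta$-covering number of this set of vectors $v$ is at most $Cl\log(2+l^{-1}\log N)+Cl\log^2(2/\eta)$, for $\eta\le1$.
Dudley's inequality bounds $\E W$ by a constant times the integral over $\eta\in(0,1)$ of the square root of this quantity, and $\operatorname{Var}W\le1$ by Gaussian concentration (see \cite{Ma}). Therefore
\begin{equation}\label{eq.pilot}
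\E\|w-m\|^2\le Cl\log\Big(2+\frac{\log N}{l}\Big).
\end{equation}

Finally let $l/\log N\to\infty$, and fix $K$ and $\eta$. Split the data by \eqref{eq.split}, and compute the above $w$ from $\nu'$. After scaling, \eqref{eq.pilot} gives $\E\|w-m\|^2\le CK^2l$. Use the spaces $Y_r(w)$ of
Theorem \ref{thm.list}(II), for which $\log J=o(l)$. Lemma \ref{lem.select} with $k=2l$ gives
$$
R(N,l,\infty)\le(1+K^{-2})(2l+o(l))+C\eta^2K^2l .
$$
Since $\eta$ and $K$ are arbitrary, this finishes the proof of Theorem \ref{thm.uniform}.
\end{proof}

\begin{theorem}\label{thm.main}
Let $N\to\infty$, and let $l$ and $M<\infty$ depend on $N$ so that $l/\log^3N\to\infty$, $l/N\to0$ and $M^2/l\to\infty$. Then
$$
R(N,l,M)=(1+o(1))\Big(l+\min\Big(l,\ \frac8{\pi^2}\log\frac Nl\,\log M\Big)\Big).
$$
\end{theorem}

\begin{proof}
Fix $\delta$ and $K$. Split the data by \eqref{eq.split}, take $w=\nu'$, and use the spaces $Y_r(w)$ of Theorem \ref{thm.dimension}. If $\|m\|\le M$, then
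$b=\min_r\dist(m,Y_r(w))\le\|m-\nu'\|/N+1$, and so $\E b^2\le2(1+K^2)/N+2$. Lemma \ref{lem.select} gives
$$
R(N,l,M)\le(1+K^{-2})\big(l+D+C\sqrt\delta\,l\big)+O(1).
$$
As $\delta$ and $K$ are arbitrary, $R\le(1+o(1))(l+D)$.

For the lower bound it is enough to treat two cases separately. If $M\le N^6$, then $D\le C\log^2N=o(l)$. Lemma \ref{lem.bayes}, applied to the ball of radius $M$ in one of the spaces $V(x)$, gives $R\ge(1-o(1))l$.
If $M>N^6$, apply Theorem \ref{thm.ball} with
$$
k=\min\Big(\Big\lfloor\frac l2\Big\rfloor-1,\ \Big\lfloor\frac{4L}{\pi^2}\log\frac{M}{N^5}\Big\rfloor\Big).
$$
Since $L/\log(N/l)\to1$ and $L\log N=o(l)$, we have $2k=D-o(l)$. Lemma \ref{lem.bayes}, with the dimension $l+2k$, $\rho=N$ and $\gamma=1/N$, gives $R\ge(1-o(1))(l+D)$.
This finishes the proof of Theorem \ref{thm.main}.
\end{proof}

For moderate $M$ there is an upper bound which holds for all $l$, and which is attained by a signal with at most $l$ real nodes.

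\begin{corollary}\label{cor.proper}
Let $1\le l\le N$, $M\ge1$ and $H=\log N\log^2(2lM)$. Take the nodes vectors of Theorem \ref{thm.list} for $\eta=1/M$. Fit the amplitudes to $m+\xi$ by linear least squares for each of them, and let $\hat m\in\cS_l$ be the best fit.
Then for all $m\in\cS_l$ with $\|m\|\le M$,
$$
\E\|\hat m-m\|^2\le l+C\sqrt{lH}+CH .
$$
\end{corollary}

\begin{proof}
This is Lemma \ref{lem.select} with $Y_r=V(x^r)$, $b\le1$ and $\log J\le CH$.
\end{proof}

\noindent{\bf Remark 2.} The number $M$ bounds the moments and not the amplitudes. The signals which give the lower bound in Theorem \ref{thm.main} may have very large amplitudes with cancellation, as happens when
nodes collide. A bound on the amplitudes defines a smaller class, for which the error can be much less than $l$.

\medskip

\noindent{\bf Remark 3.} For $M$ polynomial in $N$, Corollary \ref{cor.proper} uses quasi-polynomially many linear fits. We make no claim that the errors above can be reached in polynomial time. We also do not determine
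the passage from $l$ to $2l$ when $l$ is proportional to $N$.

\end{document}
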